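# CRITICAL SCALINGS OF CVAR-CONSTRAINED LINEAR PROGRAMS WITH REGULARLY VARYING RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned methods for CVaR constraints at a small risk level $\delta$ need the rate at which the optimal decision grows. We ask which rates can occur. We consider linear programs with positive costs, nonnegative variables, and constraint coefficients that are affine in a regularly varying vector of index $\alpha>1$, under a nondegeneracy condition on its spectral measure. The answer depends on two integers $k$ and $n$ that are computed by linear programming. When both are finite and $k\ge1$, the chance-constrained cost is $\delta^{-k/\alpha+o(1)}$, while the CVaR-constrained cost is $\delta^{-(r^n-r^{n-k})+o(1)}$ with $r=\alpha/(\alpha-1)$. We identify both leading constants. The exponents agree only when $(k,n)=(1,0)$, and the largest CVaR exponent with $m$ variables is $r^m-1$. The salvage fund, with bankruptcies computed from the exact clearing vector, has CVaR exponent $1/(\alpha-1)$. For $\alpha>2$, a matrix preconditioner and a sampler of large risk vectors give a procedure whose sample complexity does not depend on $\delta$.

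## 1 INTRODUCTION

A planner who wants the cheapest decision that fails with probability at most $\delta$ solves

$$f_{\rm cc}(\delta)=\min\{c^Tx:\ x\in X,\ \mathbb P(\phi(x,\xi)>0)\le\delta\},\tag{1}$$

where $\xi\in\mathbb R^d$ is a vector of risk factors and $\phi$ is a loss. This problem is generally nonconvex, so it is often replaced by the conservative convex problem

$$f(\delta)=\min\{c^Tx:\ x\in X,\ \mathrm{CVaR}_{1-\delta}\{\phi(x,\xi)\}\le0\}.\tag{2}$$

Here $\mathrm{CVaR}_{1-\delta}\{Y\}=\min_z\{z+\delta^{-1}\mathbb E(Y-z)^+\}$, and the minimum is attained at the $(1-\delta)$ quantile of $Y$ (Rockafellar and Uryasev 2002).

Senapati et al. (2025) study (2) for risk factors that are regularly varying with index $\alpha$. They rescale the decision by a scalar, of order $\delta^{1/\alpha}$ for a portfolio and $\delta^{-1/\alpha}$ for a salvage fund. Stochastic gradient descent with importance sampling then has a runtime independent of $\delta$. In both examples the scalar is a quantile of the risk factors or its reciprocal, exactly as for the chance constraint.

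The related theory points the same way. For maxima of nonnegative bilinear forms, Blanchet, Jorritsma, and Zwart (2024) prove that CVaR loses only the factor $1-1/\alpha$. Deo and Murthy (2025) obtain scaling laws for joint chance constraints and their inner approximations, in a framework that also rescales the decision by a single factor. Lam and Meesena (2026) study the complexity of gradient methods for light tails.

We ask whether the quantile is always the critical scaling of (2), and what replaces it when it is not. The question already arises for the salvage fund. The loss analyzed by Senapati et al. (2025) lets firms pay more than they owe. With the clearing vector of their model in its place, the cost of (2) has exponent $1/(\alpha-1)$, while the cost of (1) keeps the exponent $1/\alpha$.

We answer the question for all linear programs that satisfy Assumptions 1–3 below. Each constraint receives an integer *depth*. Let $k$ be the depth of the constant term and $n$ the largest depth in the loss. If $1\le k<\infty$ and $n<\infty$, then

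$$f_{\rm cc}(\delta)=\delta^{-k/\alpha+o(1)},\qquad f(\delta)=\delta^{-(r^n-r^{n-k})+o(1)},\qquad r=\frac{\alpha}{\alpha-1}.$$

In all other cases, either a riskless decision exists or (2) is infeasible for small $\delta$. The two problems analyzed by Senapati et al. (2025) have $(k,n)=(1,0)$. This is the only case with unbounded cost in which CVaR stays within a constant factor of the chance constraint.

Several ingredients come from elsewhere. Depth adapts facial reduction (Borwein and Wolkowicz 1981). The compounding of exponents parallels the error bounds of Sturm (2000) and Khachiyan's example in semidefinite programming (see Pataki and Touzov 2024). We also show that suitable weights on the constraints restore the exponent $k/\alpha$. Weighting constraints inside CVaR is due to Chen et al. (2010), and Chen and Jiang (2026) weight scenarios instead.

Section 2 states the assumptions and examples. Section 3 proves the scaling laws and constructs the preconditioner. Section 4 gives the optimization procedure, and Section 5 evaluates the constants for the salvage fund.

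### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, and $\mathbb I(\cdot)$ for an indicator. Unless stated otherwise, limits are taken as $\delta\to0$ with the program and the law of $\xi$ fixed. The letter $C$ denotes positive constants that depend only on these data. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $C^{-1}\le a/b\le C$ for small $\delta$.

## 2 ASSUMPTIONS AND RUNNING EXAMPLES

Let $\bar F(t)=\mathbb P(|\xi|>t)$.

**Assumption 1** The vector $\xi$ is regularly varying with index $\alpha>1$ and spectral vector $\Theta$.

Thus $\mathbb P(\xi/t\in\cdot)/\bar F(t)\to\nu$ as $t\to\infty$, on $\nu$-continuity sets bounded away from the origin (Resnick 2007). The limit is given by $\int g\,d\nu=\int_0^\infty\mathbb E[g(t\Theta)]\,\alpha t^{-\alpha-1}dt$.

We use three standard consequences (Bingham et al. 1987).

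* *Karamata's theorem:* $\bar G(t):=\int_t^\infty\bar F(s)\,ds\sim t\bar F(t)/(\alpha-1)$.
* *Potter's bounds:* if $g$ is regularly varying with index $-p$ and $0<a<p<a'$, then $\frac12(t/t')^a\le g(t')/g(t)\le2(t/t')^{a'}$ for all large $t'\le t$.
* Suppose continuous functions $g_t\to g$ locally uniformly, vanish on a common neighborhood of $0$, and satisfy $|g_t(z)|\le C|z|$. Then, as $t\to\infty$,

$$\mathbb E[g_t(\xi/t)]/\bar F(t)\to\int g\,d\nu.\tag{3}$$

It is convenient to homogenize the decision. Write $w=(x_0,x)\in\mathbb R^{1+m}$, identify $x$ with $(1,x)$, and put $c(w)=c^Tx$.

**Assumption 2** The vector $c$ is positive. There are disjoint finite sets $I$ and $J$, and linear maps $u_i:\mathbb R^{1+m}\to\mathbb R$ and $v_i:\mathbb R^{1+m}\to\mathbb R^d$, such that

$$\phi(w,\xi)=\max_{i\in I}\{v_i(w)^T\xi-u_i(w)\},\qquad X=\{x:(1,x)\in P\},$$

where $P=\{w:u_i(w)\ge0\text{ for all }i\in J\}$. The inequalities defining $P$ include $x\ge0$ and $u_0(w):=x_0\ge0$.

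We call the elements of $I$ *loss rows* and those of $J$ *hard rows*. Row $i$ has *slack* $u_i$ and *exposure* $v_i$, with $v_i=0$ for hard rows.

**Assumption 3** If $i\in I$, $w\in P$ and $v_i(w)\ne0$, then $\mathbb P(v_i(w)^T\Theta>0)>0$.

This says that every nonzero exposure feels the heavy tail. It holds for every program if $\xi$ has a nondegenerate Student distribution. It also holds if $\xi\ge0$, the marginal tails are comparable, and exposures are nonnegative.

### 2.1 Portfolio Optimization

Suppose $\xi\ge0$ has comparable marginal tails and the mean returns $\mu$ are positive. By homogeneity, the largest return $\mu^Tx$ with $x\ge0$ and $\mathrm{CVaR}_{1-\delta}\{x^T\xi\}\le1$ is the reciprocal of the least capital $\eta$ that supports a unit return. The latter problem has variables $(x,\eta)\ge0$, hard constraint $\mu^Tx=1$ and loss $x^T\xi-\eta$. With the cost written as $\eta+\mu^Tx$, it satisfies Assumptions 2 and 3.

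### 2.2 Salvage Fund

There are $d$ firms. Firm $i$ owes $\xi_i\ge0$ and receives $x_i\ge0$ from a fund whose cost is $\mathbf 1^Tx$. A fraction $Q_{ij}\ge0$ of its payment goes to firm $j$, where $Q_{ii}=0$ and $\sum_jQ_{ij}<1$. Following Eisenberg and Noe (2001), payments are given by the clearing vector

$$y^*(x,\xi)=\arg\max\{\mathbf 1^Ty:\ 0\le y\le\xi,\ y\le x+Q^Ty\}.\tag{4}$$

Firm $i$ is bankrupt if its shortfall exceeds a buffer $h_i>0$. The corresponding loss is

$$\phi_{\rm cl}(x,\xi)=\max_i\{\xi_i-y_i^*(x,\xi)-h_i\}.$$

For $S\subseteq\{1,\dots,d\}$, let $y^S(x,\xi)$ solve $y_i=x_i+(Q^Ty)_i$ for $i\in S$ and $y_i=\xi_i$ for $i\notin S$. This vector is linear in $(x,\xi)$.

**Lemma 1** We have $\phi_{\rm cl}(x,\xi)=\max_{i,S}\{\xi_i-y_i^S(x,\xi)-h_i\}$, so Assumption 2 holds.

*Proof.* Let $Q_{SS}$ be the principal submatrix of $Q$ on $S$. The inverse of $\mathrm{Id}-Q_{SS}^T$ is the nonnegative matrix $\sum_{l\ge0}(Q_{SS}^T)^l$. Hence every $y$ feasible in (4) satisfies $y\le y^S$ for all $S$.

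At an optimum, one of the two upper bounds on each $y_i$ is tight, because raising $y_i$ only relaxes the bounds on the other coordinates. Therefore $y^*=y^S$ for $S=\{i:y_i^*<\xi_i\}$. ∎

Senapati et al. (2025, Section 2.2) work with a linear program that omits the bound $y\le\xi$. Its value, computed by Blanchet, Zhang, and Zwart (2024), keeps only the rows with $S=\{1,\dots,d\}$:

$$\phi_{\rm LP}(x,\xi)=\max_i\{\xi_i-e_i^T(\mathrm{Id}-Q^T)^{-1}x-h_i\}.$$

They state that $\phi_{\rm LP}\le0$ exactly when no firm is bankrupt, but only one implication holds. Take $d=2$, $Q_{12}=Q_{21}=h_1=h_2=\frac12$, $x=(1,1)$ and $\xi=(2,0)$. Then $\phi_{\rm LP}=-\frac12$, whereas $y^*=(1,0)$ and $\phi_{\rm cl}=\frac12$.

### 2.3 Chains of Guarantees

Let $\xi\ge0$ be scalar. Layer $j$ holds capital $y_j\ge0$ and covers a loss proportional to the capital of layer $j+1$:

$$\phi=\max_{0\le j\le n}\{y_{j+1}\xi-y_j\}.\tag{5}$$

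Fix $1\le k\le n+1$ and set $y_k=1$. If $k\le n$, also set $y_{n+1}=0$. The remaining $\max(k,n)$ capitals are the decision variables, and the cost is their sum. Assumptions 2 and 3 hold.

## 3 SCALING LAWS AND MATRIX PRECONDITIONING

### 3.1 Depth of a Row

**Definition 1** Starting from $A_0=I\cup J$, define

$$D_j=\{w\in\mathbb R^{1+m}:u_i(w)\ge0\text{ and }v_i(w)=0\text{ for all }i\in A_j\},$$

$$A_{j+1}=\{i\in A_j:u_i=0\text{ on }D_j\}.$$

Rows in $A_j\setminus A_{j+1}$ have *depth* $j$. Rows that are never removed have infinite depth. We write $k$ for the depth of the row $x_0\ge0$, $n$ for the largest depth of a loss row, and $I_j$ for the set of loss rows of depth $j$.

Slack in a row of depth $0$ can be bought without creating any exposure. Slack in a row of depth $j$ can be bought once exposure is allowed in the rows of smaller depth. Each membership test in Definition 1 is a linear program that involves neither $c$ nor the law of $\xi$.

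The cones $D_j$ increase with $j$. Let $L_j$ be the span of $D_j$, with $L_{-1}=\{0\}$. By construction,

$$i\in A_j\ \Longrightarrow\ u_i=0\text{ on }L_{j-1}\ \text{ and }\ v_i=0\text{ on }L_j.\tag{6}$$

By adding and scaling points of $D_j$, we can fix $w^j\in D_j$ with $u_i(w^j)\ge2$ for every row $i$ of depth $j$.

**Lemma 2** Every finite depth is at most $m$. If $n<\infty$, every finite depth is at most $n+1$.

*Proof.* Once $A_{j+1}=A_j$, the construction is stationary. So if depth $j$ occurs, all smaller depths occur. By (6), $\{0\}\subsetneq L_0\subsetneq\dots\subsetneq L_j$, which gives $j\le m$.

The set $A_{n+1}$ contains only hard rows. For $w\in D_{n+2}$ and small $\eta>0$, we therefore have $w^{n+1}+\eta w\in D_{n+1}$. Hence $u_i(w)=0$ for all $i\in A_{n+2}$, and $A_{n+3}=A_{n+2}$. ∎

### 3.2 Main Result

Choose functions $\beta_0,\beta_1,\dots$ of $\delta$, tending to infinity, such that

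$$\bar F(\beta_0)\sim\delta,\qquad\beta_{l+1}\bar F(\beta_{l+1})\sim\bar F(\beta_l).$$

They exist by asymptotic inversion of regularly varying functions, and $\beta_l$ is regularly varying in $1/\delta$ with index $r^l/\alpha$. The usual quantile scale is $\beta_0$.

Suppose $n<\infty$. Put $\rho_j=\beta_{n-j}$, $t_0=1$ and $t_{j+1}=t_j/\rho_j$ for $0\le j\le n$. Downward induction from $j=n$ gives

$$t_j\bar F(\rho_j)\sim\delta t_n,\qquad0\le j\le n.\tag{7}$$

Let $E_j$ be the orthogonal complement of $L_{j-1}$ in $L_j$. The preconditioner is the linear map

$$T_\delta\omega=\sum_{j=0}^{n+1}t_j\omega_j,\qquad\omega=(\omega_0,\dots,\omega_{n+1})\in E_0\times\dots\times E_{n+1}.$$

Rows of infinite depth are hard rows that vanish on its range $L_{n+1}$. We omit them whenever we work with $\omega$.

For a row $i$ of depth $j$, define $\bar u_i(\omega)=u_i(\omega_j)$. If it is a loss row, also define $\bar v_i(\omega)=v_i(\omega_{j+1})$. By (6), the following linear maps converge:

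$$\frac{v_i(T_\delta\omega)}{t_{j+1}}\to\bar v_i(\omega),\qquad
p_i^\delta(\omega,s):=\frac{u_i(T_\delta\omega)-t_ns\,\mathbb I(i\in I)}{t_j}\to p_i(\omega,s):=\bar u_i(\omega)-s\,\mathbb I(i\in I_n).\tag{8}$$

The scalar $-t_ns$ plays the role of $z$ in the formula for CVaR. Set

$$B(\omega)=\bigcup_{i\in I}\{z:\bar v_i(\omega)^Tz>\bar u_i(\omega)\},\qquad
H(\omega,s)=\sum_{j=0}^n\int\max_{i\in I_j}\big(\bar v_i(\omega)^Tz-p_i(\omega,s)\big)^+\nu(dz),$$

where an empty maximum is zero. The two limiting programs are

$$\Gamma_{\rm cc}=\sup\{\bar u_0(\omega):\ c(\omega_0)\le1,\ \bar u_i(\omega)\ge0\ \forall i,\ \nu(B(\omega))\le1\},\tag{9}$$

$$\Gamma=\sup\{\bar u_0(\omega):\ c(\omega_0)\le1,\ p_i(\omega,s)\ge0\ \forall i,\ H(\omega,s)\le s\}.\tag{10}$$

Program (10) is convex.

**Theorem 1** Suppose Assumptions 1–3 hold, $1\le k<\infty$ and $n<\infty$. Then $\Gamma_{\rm cc}$ and $\Gamma$ are positive and finite, and the following hold.

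(a) $f_{\rm cc}(\delta)\sim\beta_0^k/\Gamma_{\rm cc}$.

(b) $f(\delta)\sim\beta_n\beta_{n-1}\cdots\beta_{n-k+1}/\Gamma$. This is regularly varying in $1/\delta$ with index $r^n-r^{n-k}$.

(c) For small $\delta$, the CVaR constraint in (2) has a Lagrange multiplier. Every such multiplier satisfies $\lambda_\delta\asymp\beta_1\cdots\beta_n$, where the empty product is $1$.

(d) If each loss row of depth $j$ is multiplied by $\beta_0^j$, then (1) is unchanged and the value of (2) becomes $\asymp\beta_0^k$.

**Corollary 1** Under the hypotheses of Theorem 1, $f/f_{\rm cc}$ is bounded if and only if $(k,n)=(1,0)$. The pairs that occur with $m$ variables are exactly those with $1\le k\le n+1$ and $\max(k,n)\le m$. The largest CVaR exponent is therefore $r^m-1$. It is attained by a program whose chance-constrained exponent is $m/\alpha$.

*Proof.* Theorem 1 gives $f/f_{\rm cc}\asymp\prod_{l=n-k+1}^n(\beta_l/\beta_0)$, and $\beta_l/\beta_0\to\infty$ for $l\ge1$. Lemma 2 gives the restrictions on $(k,n)$.

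In the chain (5), the homogenizing coordinate is $y_k$. Induction gives $D_j=\{y_j\ge0,\ y_l=0\text{ for }l>j\}$, so the rows with slack $y_j$ have depth $j$. The chain thus realizes $(k,n)$, and adding unused variables does not change these depths. ∎

For example, with $\alpha=3$ and ten variables, the CVaR exponent can exceed $56$ while the chance-constrained exponent is $10/3$.

For the portfolio, $D_0=\{x_0=0,\ x=0,\ \eta\ge0\}$ and $(k,n)=(1,0)$. At $\eta=1$, the last constraint in (10) reads $\mathbb E(x^T\Theta)^\alpha\le(\alpha-1)s(1-s)^{\alpha-1}$. The best choice is $s=1/\alpha$, so $\Gamma=(1-1/\alpha)\Gamma_{\rm cc}$. This recovers the factor of Blanchet, Jorritsma, and Zwart (2024).

The next statement covers the remaining values of $k$ and $n$.

**Proposition 1** Suppose Assumptions 1–3 hold. If $k=0$, then $f$ and $f_{\rm cc}$ are bounded. If $k=\infty$, both problems are infeasible for small $\delta$. If $k\ge1$ and $n=\infty$, then (2) is infeasible for small $\delta$.

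### 3.3 Localization of the Feasible Sets

We begin with a uniform tail bound. For all large $t$ and every nonzero exposure $v=v_i(w)$ with $w\in P$,

$$\mathbb P(v^T\xi>t|v|)\ge C^{-1}\bar F(t),\qquad\mathbb E(v^T\xi-t|v|)^+\ge C^{-1}|v|\bar G(t).\tag{11}$$

Indeed, the cones $v_i(P)$ are polyhedral, so their unit vectors form a compact set. If $a_l\to a$ in this set and $t_l\to\infty$, then $\mathbb P(a_l^T\xi>t_l)/\bar F(t_l)\to\mathbb E[((a^T\Theta)^+)^\alpha]$. The limit is positive by Assumption 3. This proves the first bound, and the second follows by integration.

Take $t=\eta\beta_0$ in (11), with $\eta$ a small constant. For small $\delta$, all $i\in I$, $w\in P$ and $u\in\mathbb R$, we obtain

$$\mathbb P(v_i(w)^T\xi>u)\le\delta\ \Longrightarrow\ u\ge C^{-1}\beta_0|v_i(w)|.\tag{12}$$

This also holds when $v_i(w)=0$. In particular, every $w\in P$ that satisfies the chance constraint has nonnegative slack in all rows.

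By Hoffman (1952), the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. So whenever all slacks of $w$ are nonnegative,

$$\operatorname{dist}(w,D_j)\le C\max_{i\in A_j}|v_i(w)|.\tag{13}$$

*Proof of Proposition 1.* If $k=0$, then $D_0$ contains a point with $x_0=1$. Its loss is surely nonpositive, so it is feasible for every $\delta$.

Now let $w\in P$ satisfy the chance constraint, and choose $j$ with $A_{j+1}=A_j$. Put $U=\max_{i\in A_j}u_i(w)$. These slacks vanish on $D_j$, so (13) and (12) give $U\le CU/\beta_0$. Thus, for small $\delta$, every row of infinite depth has zero slack and zero exposure at $w$.

If $k=\infty$, this gives $x_0=0$, so no decision is feasible. If $n=\infty$, it gives $\phi(w,\xi)\ge0$. The CVaR constraint then forces $\phi(w,\xi)=0$ almost surely. By (11) all exposures vanish, so $w\in D_0$. When $k\ge1$, this again gives $x_0=0$. ∎

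**Lemma 3** Suppose $n<\infty$ and $\delta$ is small. Let $w\in P$.

(a) If $\mathbb P(\phi(w,\xi)>0)\le\delta$, then $w=\sum_{j=0}^{n+1}\beta_0^{-j}\omega_j$ with $\omega_j\in E_j$ and $|\omega|\le C|w|$.

(b) If $\mathrm{CVaR}_{1-\delta}\{\phi(w,\xi)\}\le0$, then $w=T_\delta\omega$ with $|\omega|\le C|w|$. Moreover, there is $s\in[0,C|w|]$ such that $p_i^\delta(\omega,s)\ge0$ for all $i$ and

$$H_\delta(\omega,s):=\frac{\mathbb E(\phi(T_\delta\omega,\xi)+t_ns)^+}{\delta t_n}\le s.$$

*Proof.* By homogeneity, assume $|w|=1$. Put $\Delta_j=\operatorname{dist}(w,L_{j-1})$. The component of $w$ in $E_j$ has norm at most $\Delta_j$. The chance constraint holds in both cases, so (6) and (13) give

$$\max_{i\in A_j}u_i(w)\le C\Delta_j,\qquad\Delta_{j+1}\le C\max_{i\in A_j}|v_i(w)|.\tag{14}$$

Since $A_{n+1}$ has no loss rows, $\Delta_{n+2}=0$. By (12), $\Delta_{j+1}\le C\Delta_j/\beta_0$. This proves (a).

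For (b), let $-S$ be the $(1-\delta)$ quantile of $\phi=\phi(w,\xi)$. Then

$$S\ge0,\qquad\mathbb P(\phi>-S)\le\delta,\qquad\mathbb E(\phi+S)^+\le\delta S.$$

By (12), $u_i(w)\ge S$ for every loss row. A loss row of depth $n$ then gives $S\le C\Delta_n$. We take $s=S/t_n$. It remains to bound the ratios $q_j=\Delta_j/t_j$.

Fix $j\le n$ with $\Delta_{j+1}>0$. By (14), some loss row has $|v_i(w)|\ge C^{-1}\Delta_{j+1}$ and $u_i(w)\le C\Delta_j$. Its expected positive part is at most $\delta S$. Both $u_i(w)/|v_i(w)|$ and $\Delta_j/\Delta_{j+1}$ are at least $C^{-1}\beta_0$. So (11), with the monotonicity and regular variation of $\bar G$, gives

$$\Delta_{j+1}\,\bar G(\Delta_j/\Delta_{j+1})\le C\delta\Delta_n.$$

By (7) and Karamata's theorem, $t_{j+1}\bar G(\rho_j)\asymp\delta t_n$. Dividing, we get

$$q_{j+1}\,\frac{\bar G(\rho_jq_j/q_{j+1})}{\bar G(\rho_j)}\le Cq_n.$$

If $q_{j+1}>q_j$, Potter's bound with $a=(\alpha-1)/2$ gives $q_{j+1}^{1+a}\le Cq_j^aq_n$. Put $\theta=a/(1+a)$ and $Y=\max(1,q_n)$. In all cases,

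$$q_{j+1}\le C\max\{q_j,\ q_j^\theta Y^{1-\theta}\}.$$

Starting from $q_0=1$, induction gives $q_j\le CY^{1-\theta^j}$ for $j\le n+1$. The case $j=n$ yields $Y\le CY^{1-\theta^n}$. Hence $Y\le C$, and every $q_j$ is bounded. ∎

### 3.4 Proof of Theorem 1

*Step 1: Homogeneous form.* Let $w\in P$ satisfy the chance constraint. Since $k\ge1$, Lemma 3(a) and (6) give $x_0\le C|w|/\beta_0$. As $c>0$, it follows that $|w|\le Cc(w)$ for small $\delta$. By homogeneity,

$$1/f(\delta)=\sup\{u_0(w):\ w\in P,\ c(w)\le1,\ \mathrm{CVaR}_{1-\delta}\{\phi(w,\xi)\}\le0\}.\tag{15}$$

The same identity holds for $f_{\rm cc}$ with the chance constraint. By Lemma 3, both $1/(t_kf)$ and $\beta_0^k/f_{\rm cc}$ are bounded.

*Step 2: An interior point.* We construct $(\omega^\circ,s^\circ)$ with $c(\omega_0^\circ)<1$ and $\bar u_i(\omega^\circ)>0$ for all $i$, such that

$$\bar u_i(\omega^\circ)>s^\circ\ \ (i\in I),\qquad\sum_{i\in I}\int\big(\bar v_i(\omega^\circ)^Tz-\bar u_i(\omega^\circ)+s^\circ\big)^+\nu(dz)<s^\circ.\tag{16}$$

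Let $s^\circ=1$, and let $\omega_j^\circ$ be $\theta_j>0$ times the projection of $w^j$ on $E_j$, where $\theta_j\ge1$ for $j\le n$. By (6), a row of depth $j$ has $\bar u_i(\omega^\circ)\ge2\theta_j$. If it is a loss row, its integral in (16) is at most $C\theta_{j+1}^\alpha\theta_j^{1-\alpha}$.

Take $\theta_n=1$ and $\theta_{n+1}$ small. Then take $\theta_{n-1},\dots,\theta_0$ successively large, so that the sum is below $1$. Finally, scale $(\omega^\circ,s^\circ)$ down to get $c(\omega_0^\circ)<1$. This point satisfies every constraint of (10) strictly, and in particular $\Gamma>0$.

*Step 3: Upper bound on $f$.* Suppose all $p_i(\omega,s)>0$. Bound $(\phi+t_ns)^+$ by the sum over $j$ of the corresponding maxima over $I_j$. The $j$th term is

$$t_j\max_{i\in I_j}\left(\frac{v_i(T_\delta\omega)^T}{t_{j+1}}\,\frac{\xi}{\rho_j}-p_i^\delta(\omega,s)\right)^+.\tag{17}$$

Applying (3) at the scale $\rho_j$, together with (7) and (8), gives

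$$\limsup H_\delta(\omega,s)\le H(\omega,s)<\infty.\tag{18}$$

So if $(\omega,s)$ is strictly feasible in (10), then $T_\delta\omega$ is feasible in (15) for small $\delta$. By convexity and Step 2, strictly feasible points are dense in the feasible set. Therefore $\liminf1/(t_kf)\ge\Gamma$. Step 1 now shows that $\Gamma<\infty$.

*Step 4: Lower bound on $f$.* Take feasible points of (15) along a sequence $\delta\to0$, and let $(\omega^\delta,s^\delta)$ be given by Lemma 3(b). Along a subsequence they converge to some $(\omega,s)$. By (8), all $p_i(\omega,s)\ge0$, and $c(\omega_0)\le1$.

Let $\chi:\mathbb R^d\to[0,1]$ be continuous with compact support avoiding $0$. Since $\rho_j/\rho_{j+1}\to\infty$, the functions $\chi(\cdot/\rho_j)$ have disjoint supports for small $\delta$. Hence $(\phi+t_ns^\delta)^+$ is at least the sum over $j$ of $\chi(\xi/\rho_j)$ times (17), evaluated at $(\omega^\delta,s^\delta)$.

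Apply (3) and (7), and then let $\chi$ increase to $1$ on $\mathbb R^d\setminus\{0\}$. We obtain

$$H(\omega,s)\le\liminf H_\delta(\omega^\delta,s^\delta)\le s.$$

Thus $(\omega,s)$ is feasible in (10), and $\limsup1/(t_kf)\le\Gamma$. Since $1/t_k=\beta_n\cdots\beta_{n-k+1}$ and $\alpha^{-1}\sum_{l=n-k+1}^nr^l=r^n-r^{n-k}$, this proves (b).

*Step 5: The chance constraint.* Now use $w=\sum_j\beta_0^{-j}\omega_j$. A loss row of depth $j$, multiplied by $\beta_0^j$, equals

$$(\bar v_i(\omega)+o(1))^T(\xi/\beta_0)-\bar u_i(\omega)+o(1),\tag{19}$$

uniformly for bounded $\omega$.

Let $\omega$ be a limit point of the coordinates of feasible points, which are bounded by Lemma 3(a). It satisfies the linear constraints of (9). For $\eta>0$, consider the open set

$$\{z:\ \eta<|z|<1/\eta,\ \max_{i\in I}[\bar v_i(\omega)^Tz-\bar u_i(\omega)]>\eta\}.$$

For small $\delta$ along the subsequence, the loss is positive whenever $\xi/\beta_0$ lies in this set. Its $\nu$-measure is therefore at most $1$. Letting $\eta\to0$ gives $\nu(B(\omega))\le1$, so $\limsup\beta_0^k/f_{\rm cc}\le\Gamma_{\rm cc}$.

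Conversely, let $\omega$ be feasible in (9). For $a,\eta\in(0,1)$, put $\omega_j'=a^{j+1}\omega_j+\eta^{j+1}\omega_j^\circ$. All $\bar u_i(\omega')$ are positive, and

$$B(\omega')\subseteq a^{-1}B(\omega)\cup\eta^{-1}B(\omega^\circ).$$

For small $\eta$ we thus have $\nu(B(\omega'))\le a^\alpha+C\eta^\alpha<1$ and $c(\omega_0')<1$. The set $B(\omega')$ is bounded away from $0$, and its boundary is $\nu$-null because it meets each ray at most once. By (19), $\sum_j\beta_0^{-j}\omega_j'$ is feasible for small $\delta$.

Letting $\eta\to0$ and then $a\to1$ gives $\liminf\beta_0^k/f_{\rm cc}\ge\Gamma_{\rm cc}$. Starting from $\omega=0$ shows that $\Gamma_{\rm cc}>0$, and Step 1 shows that it is finite. This proves (a).

*Step 6: Multipliers.* Divide $T_\delta\omega^\circ$ by its coordinate $x_0\asymp t_k$. By (18), the resulting decision has cost at most $C/t_k$ and CVaR at most $-C^{-1}t_n/t_k$. Slater's condition holds, so a multiplier exists. Every multiplier satisfies

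$$f(\delta)\le c^Tx+\lambda_\delta\,\mathrm{CVaR}_{1-\delta}\{\phi(x,\xi)\},\qquad x\in X.\tag{20}$$

At the decision just constructed, (20) gives $\lambda_\delta\le C/t_n$.

Next replace $\omega_0^\circ$ by $\eta\omega_0^\circ$. All $\bar u_i$ remain positive, and $\bar u_0$ is unchanged because $k\ge1$. For a small fixed $\eta$, the corresponding decision lies in $X$ and costs at most $f(\delta)/2$. By (18) with $s=0$, its CVaR is at most $Ct_n/t_k$. Now (20) gives $\lambda_\delta\ge C^{-1}/t_n$. Since $1/t_n=\beta_1\cdots\beta_n$, this proves (c).

*Step 7: Weighted rows.* Let $\tilde\phi$ be the weighted loss and $w=\sum_j\beta_0^{-j}\omega_j^\circ$. By (19), (3) and (16), $\mathbb E(\tilde\phi(w,\xi)+s^\circ)^+<\delta s^\circ$ for small $\delta$. The weighted problem therefore has value at most $C\beta_0^k$. Its value is at least $f_{\rm cc}(\delta)$, because $\tilde\phi$ and $\phi$ have the same sign. This proves (d). ∎

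## 4 STOCHASTIC GRADIENT PROCEDURE

In Step 4, rows of different depths are violated at different magnitudes of $\xi$, and (7) puts their contributions to CVaR on the same scale. The procedure below samples at all these magnitudes. It combines stratification with the switching subgradient method of Polyak (1967).

**Assumption 4** We have $\alpha>2$. For any $t>0$, we can evaluate $\bar F(t)$ and sample $\xi$ conditionally on $|\xi|>t$.

**Theorem 2** Suppose Assumptions 1–4 hold, $1\le k<\infty$ and $n<\infty$. There are $\delta_1>0$ and $C<\infty$ such that the following holds for all $\delta<\delta_1$ and $\varepsilon\in(0,1)$. Algorithm 1, tuned with constants that depend only on the program and the law of $\xi$, uses at most $C\varepsilon^{-6\alpha-13}$ samples. With probability at least $1-\varepsilon$, it returns a feasible point of (2) of cost at most $(1+\varepsilon)f(\delta)$.

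To describe the algorithm, write $\zeta=(\omega,s)$ and $g_\delta(\zeta)=H_\delta(\omega,s)-s$. The function $g_\delta$ is convex, and $g_\delta\le0$ implies the CVaR constraint. Let $\zeta^*$ correspond through Lemma 3(b) to an optimizer of (15), so that $p_0^\delta(\zeta^*)=1/(t_kf)$. Let $\zeta^\circ=(\omega^\circ,s^\circ)$.

Section 3 provides constants $R\ge1$ and $a\in(0,1)$ such that, for small $\delta$,

$$|\zeta^*|,|\zeta^\circ|\le R,\qquad p_0^\delta(\zeta^*)\ge a,\qquad\min_ip_i^\delta(\zeta^\circ)\ge a,\qquad g_\delta(\zeta^\circ)\le-a.$$

Put $\gamma=a\varepsilon/4$ and

$$Z=\{\zeta:\ |\zeta|\le R,\ c(T_\delta\omega)\le1,\ p_i^\delta(\zeta)\ge\gamma\ \forall i\}.$$

By (8), there is $C_1\ge1$ such that $|v_i(T_\delta\omega)|\le C_1t_{j+1}$ whenever $i\in I_j$ and $|\omega|\le R$. Set $\tau_j=\gamma\rho_j/(2C_1)$ and $\tau_{-1}=\infty$. For small $\delta$, these thresholds decrease in $j$. Draw $\xi^{(j)}$ conditionally on $|\xi|>\tau_j$, and define

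$$\hat g(\zeta)=-s+\sum_{j=0}^n\frac{\bar F(\tau_j)}{\delta t_n}\,\mathbb I(|\xi^{(j)}|\le\tau_{j-1})\,\big(\phi(T_\delta\omega,\xi^{(j)})+t_ns\big)^+.\tag{21}$$

The parameters $\Lambda$, $M$ and $N$ are fixed in the proof.

**Algorithm 1: Preconditioned subgradient method with stratified tail sampling**

1. Choose $\zeta_1\in Z$.
2. For $l=1,\dots,M$:
   * Average $N$ fresh copies of (21) and of its subgradient at $\zeta_l$, obtaining $g_l$ and $d_l$.
   * If $g_l\le-\gamma/2$, mark $\zeta_l$ and replace $d_l$ by $-\nabla p_0^\delta$.
   * Let $\zeta_{l+1}$ be the projection of $\zeta_l-\gamma d_l/(4\Lambda^2)$ onto $Z$.
3. Take the marked iterate with the largest $p_0^\delta$, write $T_\delta\omega=(x_0,x)$, and return $x/x_0$.

*Proof of Theorem 2.* On $Z$, a loss row of depth $j$ plus $t_ns$ is at most $C_1t_{j+1}|\xi|-\gamma t_j$. This is negative when $|\xi|\le\tau_j$. The region $|\xi|\le\tau_n$ therefore contributes nothing to $H_\delta$. So (21) is unbiased for $g_\delta$, and the mean of its subgradient is a subgradient of $g_\delta$.

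In the $j$th stratum, only rows of depth at least $j$ can contribute. By (8), their values and their gradients in $\zeta$ are bounded by $Ct_j(1+|\xi|/\rho_j)$. By (7), the $j$th term of (21) and its subgradient are bounded by

$$C\,\frac{\bar F(\tau_j)}{\bar F(\rho_j)}\left(1+\frac{|\xi^{(j)}|}{\rho_j}\right).$$

Potter's bound gives $\bar F(\tau_j)/\bar F(\rho_j)\le C(\rho_j/\tau_j)^{\alpha+1}$. For bounded $\tau_j$ this follows from $1/\bar F(\rho_j)\le C\rho_j^{\alpha+1}$. Since $\alpha>2$ and $\tau_j\le\rho_j$,

$$\mathbb E|\xi^{(j)}|^2\le\mathbb E\big[|\xi|^2\,\big|\,|\xi|>\rho_j\big]\le C\rho_j^2.$$

We can therefore choose $\Lambda=C\varepsilon^{-\alpha-1}$ so that $\Lambda-1$ bounds $|\nabla p_0^\delta|$ and the root mean squares of $\hat g$ and its subgradient.

Take $M=\lfloor64R^2\Lambda^2/\gamma^2\rfloor+1$ and $N=\lceil CM\Lambda^2/(\gamma^2\varepsilon)\rceil$. By Chebyshev's inequality, with probability at least $1-\varepsilon$, every value estimate has error at most $\gamma/8$ and every subgradient estimate has error at most $\gamma/(16R)$. We work on this event. Then $|d_l|\le\Lambda$, and every marked iterate is feasible.

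The point $\zeta'=(1-\varepsilon/4)\zeta^*+(\varepsilon/4)\zeta^\circ$ lies in $Z$ and has $g_\delta(\zeta')\le-\gamma$. At an unmarked iterate, $g_\delta(\zeta_l)\ge-5\gamma/8$, so convexity gives

$$d_l^T(\zeta_l-\zeta')\ge3\gamma/8-\gamma/8=\gamma/4.$$

The same lower bound holds at a marked iterate with $p_0^\delta(\zeta_l)\le p_0^\delta(\zeta')-\gamma/4$. Each such step lowers $|\zeta_l-\zeta'|^2$ by at least $\gamma^2/(16\Lambda^2)$. This squared distance starts at no more than $4R^2$, so there cannot be $M$ such steps. Some marked iterate therefore satisfies

$$p_0^\delta(\zeta_l)>p_0^\delta(\zeta')-\gamma/4\ge(1-\varepsilon/2)\,p_0^\delta(\zeta^*).$$

The output costs at most $f/(1-\varepsilon/2)\le(1+\varepsilon)f$. The number of samples is $(n+1)MN\le C\varepsilon^{-6\alpha-13}$. ∎

## 5 EXPLICIT RESULTS FOR THE SALVAGE FUND

Write $h_{\min}=\min_ih_i$.

**Corollary 2** Consider the salvage fund with loss $\phi_{\rm cl}$. Suppose Assumption 1 holds and the support of $\Theta$ contains $e_1,\dots,e_d$. Then $(k,n)=(1,1)$, $\lambda_\delta\asymp\beta_1$, and

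$$\frac{f_{\rm cc}(\delta)}{\beta_0}\to\inf_{x\ge0}\big\{\mathbf 1^Tx:\ \nu\{z:z-Q^Tz\not\le x\}\le1\big\},$$

$$\frac{f(\delta)}{\beta_1}\to\inf_{x\ge0}\Big\{\mathbf 1^Tx:\ \int\max_i\big(z_i-y_i^*(x,z)\big)\,\nu(dz)\le h_{\min}\Big\}.$$

Suppose further that the losses are asymptotically independent, with $\mathbb P(\Theta=e_i)=a_i>0$ and $\sum_ia_i=1$. Then, for every $Q$,

$$f_{\rm cc}(\delta)\sim\Big(\sum_ia_i^{1/(\alpha+1)}\Big)^{(\alpha+1)/\alpha}\beta_0,\qquad
f(\delta)\sim\frac{\big(\sum_ia_i^{1/\alpha}\big)^{\alpha/(\alpha-1)}}{\big((\alpha-1)h_{\min}\big)^{1/(\alpha-1)}}\,\beta_1.$$

*Proof.* Use the rows of Lemma 1. If $i\in S$, the exposure is $x_0$ times a fixed vector whose $i$th entry is $1$, and the slack is $y_i^S(x,0)+h_ix_0$. If $i\notin S$, the exposure is zero and the slack is $h_ix_0$. The support condition thus gives Assumption 3.

We have $D_0=\{x_0=0,\ x\ge0\}$. Since $y_i^S(x,0)\ge x_i$ there, the rows with $i\in S$ have depth $0$, as do the rows $x\ge0$. Next, $D_1=\{x_0\ge0\}$, so all remaining rows have depth $1$.

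Hence $E_0$ is the $x$-space, $E_1$ is the $x_0$-axis and $E_2=\{0\}$. In (10), the loss rows of depth $1$ impose only $s\le h_{\min}x_0$. By Lemma 1, the integrand for depth $0$ is the largest shortfall. For (9), all shortfalls vanish exactly when $z-Q^Tz\le x$. Dividing by $x_0$ gives the two limits.

If $z=te_i$, only firm $i$ makes a payment, and its shortfall is $(t-x_i)^+$. Under asymptotic independence, the two constraints therefore become

$$\sum_ia_ix_i^{-\alpha}\le1,\qquad\sum_ia_ix_i^{1-\alpha}\le(\alpha-1)h_{\min}.$$

Both are convex. Their first-order conditions give $x_i\propto a_i^{1/(\alpha+1)}$ and $x_i\propto a_i^{1/\alpha}$, respectively, and substitution gives the constants. ∎

The loss $\phi_{\rm LP}$ has no rows with $i\notin S$, so it has $(k,n)=(1,0)$. This agrees with the quantile scaling and bounded multiplier found by Senapati et al. (2025). Under exact clearing a shortfall cannot be negative, so no allocation makes the safety margin exceed $h_{\min}$. That cap causes the larger exponent.

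Their experiments use $Q_{ij}=1/d$ for $i\ne j$, unit buffers, and independent Pareto losses with $\alpha=3$. Table 1 gives the asymptotic costs in this setting, with $\mathbb P(\xi_i>t)=t^{-3}$ for $t\ge1$.

Table 1: Leading-order cost of the salvage fund as $\delta\to0$.

| Constraint | Loss | Cost |
|---|---|---|
| CVaR | $\phi_{\rm LP}$ | $\frac32\,d^{1/3}\delta^{-1/3}$ |
| Chance | $\phi_{\rm cl}$ | $d^{4/3}\delta^{-1/3}$ |
| CVaR | $\phi_{\rm cl}$ | $d^{3/2}(2\delta)^{-1/2}$ |

The last two lines follow from Corollary 2. For the first, symmetry and convexity give an optimizer $x=t\mathbf 1$. There $\phi_{\rm LP}=\max_i\xi_i-dt-1$, so the cost is $dt=\mathrm{CVaR}_{1-\delta}\{\max_i\xi_i\}-1$.

At that allocation, the true shortfall of firm $i$ lies between $\xi_i-t-d^{-1}\sum_{j\ne i}\xi_j$ and $(\xi_i-t)^+$. The probability that some firm is bankrupt is therefore asymptotic to $dt^{-3}\sim(2d/3)^3\delta$. This exceeds the target $\delta$ for every $d\ge2$.

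## 6 CONCLUSION AND DISCUSSION

Under Assumptions 1–3, two depths determine the critical scalings of a linear chance constraint and of its CVaR approximation. The chance constraint pays the same factor $\beta_0$ at each of $k$ levels. CVaR measures every expected violation against the smallest slack, so its factors $\beta_l$ grow from one level to the next. Weighting rows by depth removes the gap in exponents. Under Assumption 4, a matrix preconditioner also makes the unweighted problem solvable with a number of samples independent of $\delta$.

Our constants depend on the program, and we have not optimized the power of $\varepsilon$ in Theorem 2. Assumption 3 excludes exposures with lighter tails than $|\xi|$. Extending the classification to unequal tail indices and hidden regular variation is a natural next step.
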